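# A Short Proof of the Generalization Bound for Training Data Soft Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the generalization error bound of Matsuno (2025) for classifiers trained on drifting data with estimated joint density ratio weights. The weights and the classifier are fitted on the same sample. The existing analysis therefore needs a generalization bound for the ratio estimator and a deviation bound for products of weights and losses. We show that both can be avoided by comparing the estimated weights, on the sample itself, with the clipped true ratio. What remains is a quadratic identity, the Cauchy–Schwarz inequality, two uses of one textbook deviation bound, and the usual conversion to the zero-one risk. The resulting bound implies the original one term by term, and its prefactor is $4/\eta_{\min}$ in place of $4K/\eta_{\min}^2$.

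**Keywords:** Importance weighting; data drift; density ratio estimation; generalization bound

## 1. Introduction

When a data distribution drifts, old samples can still help a classifier if they are suitably reweighted. TSJD (Matsuno, 2025) fits the joint density ratio of recent to old data by least squares, and then minimizes a cross-entropy loss weighted by the fitted ratio. Its main guarantee, Theorem 7 of that paper, bounds the excess zero-one risk on future data.

The difficulty is that the fitted ratio $\widehat g$ depends on the samples it weights. The existing route bounds the population error of $\widehat g$ (Theorem 10 there), the deviation of the loss on recent data (Lemma 13), and the deviation of the weighted loss on old data (Lemma 14). The last of these involves both hypothesis spaces at once. The three are then combined (Theorem 15) and converted to the zero-one risk (Theorem 3).

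However, the classifier sees $\widehat g$ only through its values on the old samples, so we never need to know that $\widehat g$ generalizes. The least-squares criterion shows directly that these values are close to those of one fixed function, the clipped true ratio. With the weight fixed, the analysis is that of ordinary empirical risk minimization.

This paper makes two contributions.

- We give a deterministic comparison that separates the two hypothesis spaces (Section 3).
- We deduce a sharper form of the bound, and hence the original with its stated constants, without using any result of Matsuno (2025) (Section 4).

The comparison is derived in full in Section 3, and the remaining proofs are in Appendix A.

## 2. Preliminary

We first fix the setting and then review the closest work.

### 2.1. Problem Formulation

Let $\mathcal X$ be a subset of a Euclidean space and $\mathcal Y=[K]$ with $K\ge2$. We observe independent samples $z_t=(\mathbf x_t,y_t)\sim p_t$ for $t\in[T]$. The last $N\geq1$ form $D_T$, and the first $n:=T-N\ge1$ form $D_S$. Let $\bar p_T$, $\bar p_S$ and $p_{\rm te}$ be the averages of $p_t$ over the recent times, the old times, and the test times $T+1,\dots,T+M$. The ratio $r:=\bar p_T/\bar p_S$ is assumed to exist, but it may be unbounded.

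**Assumption 1 (Matsuno, 2025)** *For every recent time $t$, test time $t'$ and $\mathbf x\in\mathcal X$, the input marginals of $p_t$ and $p_{t'}$ are within Wasserstein 1-distance $\tau_X$, and $\|p_t(\cdot|\mathbf x)-p_{t'}(\cdot|\mathbf x)\|_2\le\tau_{Y|X}$.*

The conditional distribution of a mixture at $\mathbf x$ is a convex combination of those of its components. Where the marginal vanishes, we take it to be any such combination.

Write $P[f]$ and $Q[f]$ for expectations under $\bar p_T$ and $\bar p_S$, so that $P[f]=Q[rf]$. Write $\widehat P[f]$ and $\widehat Q[f]$ for averages over $D_T$ and $D_S$.

Let $\mathcal G_+$ be a class of functions $\mathcal X\times\mathcal Y\to[0,G]$ with $G\ge1$, and put $\mathcal G:=\mathcal G_+\cup(-\mathcal G_+)$. Let $\mathcal H$ be a class of probabilistic classifiers whose losses $\ell_h(\mathbf x,y):=-\log h(y|\mathbf x)$ are at most $U$. The estimators analyzed by Matsuno (2025, Section 4) are

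$$
\widehat g\in\mathop{\arg\min}_{g\in\mathcal G_+}\big(\widehat Q[g^2]-2\widehat P[g]\big),\qquad
\widehat h\in\mathop{\arg\min}_{h\in\mathcal H}\big(\widehat P[\ell_h]+\widehat Q[\widehat g\,\ell_h]\big). \tag{1}
$$

Let $g^*$ minimize $J(g):=Q[(g-r)^2]$ over $\mathcal G_+$, and let $h^*$ minimize $P[\ell_h]$ over $\mathcal H$. Put

$$
T_{KL}(h):=\mathbb E_{\bar p_T(\mathbf x)}\big[D_{KL}(\bar p_T(\cdot|\mathbf x)\,\|\,h(\mathbf x))\big].
$$

The goal is to bound $R_{01}(\widehat h)-B_{01}$, where $R_{01}$ is the zero-one risk and $B_{01}$ is the Bayes error, both under $p_{\rm te}$. Two further quantities enter the bound.

- **The margin.** $\eta_{\min}\in(0,1]$ is an almost sure lower bound on the gap between the two largest entries of $p_{\rm te}(\cdot|\mathbf x)$. The main text of Matsuno (2025) uses this symbol without defining it, and its supplement was not available to us. Appendix B shows that a margin is necessary, and that the proof also covers the other natural ways of defining it.
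- **The smoothness.** $Z(h)$ is the Lipschitz constant of $\mathbf x\mapsto\|\bar p_T(\cdot|\mathbf x)-h(\mathbf x)\|_2^2$. The original writes it as the supremum of the gradient norm, which bounds the Lipschitz constant when $\mathcal X$ is convex. On arbitrary domains the Lipschitz reading is needed (Appendix B).

### 2.2. Related Works

**Joint Uniform Bounds.** Zhang et al. (2020) bound an importance-weighted objective uniformly over pairs of a predictor and a weight function. Lemma 14 of Matsuno (2025) has a similar form. Van der Laan (2026) also treats nuisance functions fitted on the training sample, and obtains faster rates under additional smoothness and complexity conditions.

**Comparison on the Sample.** Cortes et al. (2008) study the effect of errors in sample weights through stability. The argument closest to ours is that of Vogel et al. (2020). They replace estimated weights by ideal ones inside the empirical risk, for bounded ratios with explicit plug-in estimates such as class frequencies. We use this idea together with the classical "basic inequality" for least squares in the empirical norm (van de Geer, 2000).

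**Clipping and Margins.** Clipping importance weights is well established (Ionides, 2008), and Liu et al. (2026) measure a ratio estimator against the clipped true ratio in population norms. Our conversion to the zero-one risk is the standard plug-in argument (Devroye et al., 1996) under a margin condition (Massart and Nédélec, 2006). It passes through the same squared distance as Theorem 3 of Matsuno (2025), and we claim no novelty for it. Our contribution is the combination in Section 3.

## 3. Proposed Method

This section contains the main step of the proof. It holds for every realization of the data.

### 3.1. Notation and Assumption

We assume $J(g^*)<\infty$, since otherwise there is nothing to prove. Define the clipped ratio

$$s:=\min(r,G).$$

It does not depend on the data and need not belong to $\mathcal G_+$. Put

$$
d_h:=\ell_h-\ell_{h^*},\qquad u_g:=2(g-g^*),\qquad v_g:=(g^*)^2+s^2-2sg,
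$$

and define two sampling errors,

$$
\Phi(h):=(P-\widehat P)[d_h]+(Q-\widehat Q)[s\,d_h],\qquad
\Psi(g):=(\widehat P-P)[u_g]+(\widehat Q-Q)[v_g].
$$

The first does not involve $g$. The second does not involve $h$ and is affine in $g$.

### 3.2. Comparison with the Clipped Ratio

**The weights.** By Eq. (1), $\widehat Q[\widehat g^2]\le\widehat Q[(g^*)^2]+\widehat P[u_{\widehat g}]$. Adding $\widehat Q[s^2-2s\widehat g]$ to both sides gives

$$
\widehat Q[(s-\widehat g)^2]\le\widehat P[u_{\widehat g}]+\widehat Q[v_{\widehat g}]=Q[r u_{\widehat g}+v_{\widehat g}]+\Psi(\widehat g).
$$

For every $g\in\mathcal G_+$, expanding the products shows that

$$
ru_g+v_g=(r-g^*)^2-(r-s)^2+2(r-s)(g-s).
$$

The last term is nonpositive, because either $r=s$ or $r>s=G\ge g$. Therefore

$$
Q[(r-s)^2]+\widehat Q[(s-\widehat g)^2]\le J(g^*)+\Psi(\widehat g). \tag{2}
$$

**The classifier.** Let $d:=d_{\widehat h}$, so that $|d|\le U$. By Eq. (1), $\widehat P[d]+\widehat Q[\widehat g d]\le0$. Hence

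$$
\begin{aligned}
2P[d]&\le P[d]+Q[rd]-\widehat P[d]-\widehat Q[\widehat gd]\\
&=\Phi(\widehat h)+Q[(r-s)d]+\widehat Q[(s-\widehat g)d]\\
&\le\Phi(\widehat h)+U\sqrt{2\big(J(g^*)+\Psi(\widehat g)\big)}.
\end{aligned} \tag{3}
$$

The last step is the Cauchy–Schwarz inequality, with Eq. (2) and $Q[d^2]+\widehat Q[d^2]\le2U^2$.

## 4. Theoretical Analysis

With independent uniform signs $\sigma_t$ and $\sigma_{tk}$, the scalar and vector-valued Rademacher complexities on the recent data are

$$
\mathfrak R_T(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{t=n+1}^T\sigma_tf(z_t),\qquad
\mathfrak R_T(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{t=n+1}^T\sum_{k=1}^K\sigma_{tk}h(k|\mathbf x_t).
$$

Define $\mathfrak R_S$ in the same way on the old data. As usual, suprema are assumed measurable. For $\delta\in(0,1)$, put

$$
\rho:=\mathfrak R_T+G\,\mathfrak R_S,\qquad
\lambda:=\sqrt{\frac{\log(2/\delta)}2\Big(\frac1N+\frac{G^2}n\Big)},
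$$

$$
\varepsilon_{\mathcal H}:=e^U\rho(\mathcal H)+U\lambda,\qquad
\varepsilon_{\mathcal G}:=\rho(\mathcal G_+)+G\lambda.
$$

### 4.1. Main Result

**Theorem 1 (Generalization error bound)** *In the setting of Section 2.1, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{01}(\widehat h)-B_{01}\le\frac4{\eta_{\min}}\Big(T_{KL}(h^*)+\varepsilon_{\mathcal H}+U\sqrt{\tfrac12J(g^*)+2\varepsilon_{\mathcal G}}+Z(\widehat h)\tau_X+\tau_{Y|X}^2\Big). \tag{4}
$$

The original bound is stated with the constants

$$
\begin{aligned}
C_3(\delta)&:=4\mathfrak R_T(\mathcal G)+4G\mathfrak R_S(\mathcal G)+4G^2\sqrt{\tfrac{\log(3/\delta)}2}\Big(\tfrac1{\sqrt N}+\tfrac1{\sqrt n}\Big),\\
C_4(\delta)&:=\sqrt2e^U\mathfrak R_T(\mathcal H)+(2U+G)e^U\mathfrak R_S(\mathcal H)+(U+2G)\mathfrak R_S(\mathcal G)+U\sqrt{\tfrac{\log(1/\delta)}2}\Big(\tfrac1{\sqrt N}+\tfrac G{\sqrt n}\Big).
\end{aligned}
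$$

**Corollary 2 (Theorem 7 of Matsuno, 2025)** *For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{01}(\widehat h)-B_{01}\le\frac{4K}{\eta_{\min}^2}\Big(T_{KL}(h^*)+U\sqrt{J(g^*)}+C_4(\delta/5)+U\sqrt{C_3(\delta/5)}+\frac{Z(\widehat h)\tau_X+\tau_{Y|X}^2}K\Big). \tag{5}
$$

**Remark 3** *The original analysis treats $D_T$ and $D_S$ as i.i.d. samples from $\bar p_T$ and $\bar p_S$. We use only that the samples are independent and that $\widehat P,\widehat Q$ are unbiased for $P,Q$. The results therefore hold both in that model and for $z_t\sim p_t$, with the complexities computed under the model in use. The original assumption that $Q[g]=1$ for all $g\in\mathcal G_+$ is not needed.*

Theorem 1 follows from Eq. (3) and the two routine lemmas below.

### 4.2. Bound on the Sampling Errors

In each of $\Phi$ and $\Psi$, a single real-valued function varies, and it enters through fixed Lipschitz maps. The scalar Rademacher bound thus applies to both.

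**Lemma 4** *With probability at least $1-\delta$, both $\sup_{h\in\mathcal H}\Phi(h)\le2\varepsilon_{\mathcal H}$ and $\sup_{g\in\mathcal G_+}\Psi(g)\le4\varepsilon_{\mathcal G}$.*

### 4.3. Bound on the Zero-One Risk

The drift and the margin enter only through the next lemma.

**Lemma 5** *For every $h\in\mathcal H$,*

$$
R_{01}(h)-B_{01}\le\frac4{\eta_{\min}}\big(T_{KL}(h)+Z(h)\tau_X+\tau_{Y|X}^2\big).
$$

## 5. Conclusion

We proved the generalization bound for TSJD by comparing the fitted weights with the clipped true ratio on the training sample. The proof needs no population guarantee for the ratio estimator, no complexity bound for a class of products or squares, and no vector contraction inequality. It also removes the term $(U+2G)\mathfrak R_S(\mathcal G)$, which was the cost of letting the weight and the classifier vary together.

## Appendix A. Proofs

We use four textbook facts.

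- **Bounded differences** (McDiarmid, 1989). Suppose a function $F$ of independent variables changes by at most $c_t$ when the $t$-th variable is replaced. Then $F\le\mathbb EF+\sqrt{\frac12\log(1/\gamma)\sum_tc_t^2}$ with probability at least $1-\gamma$.
- **Symmetrization.** For independent $z_t$, $\mathbb E\sup_f\sum_t(f(z_t)-\mathbb Ef(z_t))\le2\,\mathbb E\sup_f\sum_t\sigma_tf(z_t)$. The usual proof swaps each $z_t$ with its own independent copy, so identical distributions are not required.
- **Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Let $W$ be a bounded set of vectors with entries in an interval on which each $\phi_t$ is $\kappa$-Lipschitz. Then $\mathbb E\sup_{w\in W}\sum_t\sigma_t\phi_t(w_t)\le\kappa\,\mathbb E\sup_{w\in W}\sum_t\sigma_tw_t$.
- **Pinsker's inequality** (Tsybakov, 2009, Lemma 2.5). For probability vectors, $\frac12\|p-q\|_1^2\le D_{KL}(p\|q)$.

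### A.1. Proof of Lemma 4

Let $\mathcal F$ be a class of functions with values in a bounded interval $I$. Let $a(z,w)$ be $\kappa$-Lipschitz in $w\in I$, with all values in an interval of length $c$. Let $b(z,w)$ satisfy the same conditions with $G\kappa$ and $Gc$. Consider

$$
F:=\sup_{f\in\mathcal F}\Big\{(\widehat P-P)[a(z,f(z))]+(\widehat Q-Q)[b(z,f(z))]\Big\}.
$$

Symmetrization and contraction, applied to each of the two terms, give $\mathbb EF\le2\kappa\rho(\mathcal F)$. Replacing a recent sample changes $F$ by at most $c/N$, and replacing an old one changes it by at most $Gc/n$. So, with probability at least $1-\delta/2$,

$$
F\le2\kappa\rho(\mathcal F)+c\lambda. \tag{6}
$$

Apply Eq. (6) twice, using $0\le s\le G$:

| | $F=\sup_h\Phi(h)$ | $F=\sup_g\Psi(g)$ |
|---|---|---|
| $\mathcal F$ | $\{(\mathbf x,y)\mapsto h(y\vert\mathbf x):h\in\mathcal H\}$ | $\mathcal G_+$ |
| $I$ | $[e^{-U},1]$ | $[0,G]$ |
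| $a$ | $\log w+\ell_{h^*}\in[-U,U]$ | $2(w-g^*)\in[-2G,2G]$ |
| $b$ | $s\,a\in[-GU,GU]$ | $(g^*)^2+s^2-2sw\in[-2G^2,2G^2]$ |
| $(\kappa,c)$ | $(e^U,2U)$ | $(2,4G)$ |

In the first case, $\rho(\mathcal F)\le\rho(\mathcal H)$ by Jensen's inequality: given the data, move the expectation over the signs $\sigma_{tk}$ with $k\ne y_t$ inside the supremum. The two bounds are thus at most $2\varepsilon_{\mathcal H}$ and $4\varepsilon_{\mathcal G}$, and a union bound finishes the proof. ∎

### A.2. Proof of Lemma 5

Fix $\mathbf x$ and abbreviate $p=\bar p_T(\cdot|\mathbf x)$, $q=p_{\rm te}(\cdot|\mathbf x)$ and $h=h(\mathbf x)$. The vector $p-q$ is a convex combination of the differences in Assumption 1, so $\|p-q\|_2\le\tau_{Y|X}$.

Let $i$ maximize $q$, and let $j$ be the class predicted by $h$. The excess risk at $\mathbf x$ is $\Delta:=q_i-q_j$, which is almost surely either $0$ or at least $\eta_{\min}$. Since $h_j\ge h_i$,

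$$
\Delta\le(q-h)_i-(q-h)_j\le\sqrt2\,\|q-h\|_2\le\sqrt2\,\big(\|p-h\|_2+\tau_{Y|X}\big)=:\omega.
$$

Consequently,

$$
\eta_{\min}\Delta\le\omega^2\le4\|p-h\|_2^2+4\tau_{Y|X}^2. \tag{7}
$$

Take expectations over $p_{\rm te}(\mathbf x)$. The left side becomes $\eta_{\min}(R_{01}(h)-B_{01})$.

The function $\|p-h\|_2^2$ is $Z(h)$-Lipschitz in $\mathbf x$. By coupling, its means at a recent time and a test time differ by at most $Z(h)\tau_X$. Averaging over these pairs of times gives

$$
\mathbb E_{p_{\rm te}(\mathbf x)}\|p-h\|_2^2\le\mathbb E_{\bar p_T(\mathbf x)}\|p-h\|_2^2+Z(h)\tau_X.
$$

Finally, the entries of $p-h$ sum to zero, so $\|p-h\|_\infty\le\frac12\|p-h\|_1$. Hence $\|p-h\|_2^2\le\frac12\|p-h\|_1^2\le D_{KL}(p\|h)$, and the last expectation is at most $T_{KL}(h)$. ∎

### A.3. Proofs of Theorem 1 and Corollary 2

The difference $P[\ell_h]-T_{KL}(h)$ is the conditional entropy of $y$ given $\mathbf x$ under $\bar p_T$, which does not depend on $h$. On the event of Lemma 4, Eq. (3) therefore gives

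$$
T_{KL}(\widehat h)-T_{KL}(h^*)=P[d_{\widehat h}]\le\varepsilon_{\mathcal H}+U\sqrt{\tfrac12J(g^*)+2\varepsilon_{\mathcal G}}.
$$

Substituting this into Lemma 5 proves Theorem 1.

The complexities are nonnegative, $\mathcal G_+\subseteq\mathcal G$, $G\ge1$, and $\lambda\le\sqrt{\log(2/\delta)/2}\,(N^{-1/2}+Gn^{-1/2})$. Comparing terms gives $\varepsilon_{\mathcal H}\le C_4(\delta/5)$ and $4\varepsilon_{\mathcal G}\le C_3(\delta/5)$. Eq. (5) now follows from Eq. (4), using $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\eta_{\min}\le1\le K$. ∎

## Appendix B. The Quantities $\eta_{\min}$ and $Z(h)$

This appendix justifies the conventions of Section 2.1. It is not used in the proofs above.

**Other definitions of the margin.** In the notation of Appendix A.2, it suffices that at almost every test input some $m\in\{p,q,h\}$ has a gap of at least $\eta_{\min}$ between its two largest entries. Let $k$ maximize $m$. If $\Delta>0$, then $i\ne j$, so some $l\in\{i,j\}$ differs from $k$. This $l$ maximizes some $w\in\{q,h\}$, and

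$$
\eta_{\min}\le m_k-m_l\le(m-w)_k-(m-w)_l\le\sqrt2\,\|m-w\|_2\le\omega.
$$

Thus Eq. (7) still holds. If the margin is instead assumed for each test distribution $p_{t'}$, apply Lemma 5 to each one and average. The average of their Bayes errors is at most $B_{01}$, so the conclusion is unchanged.

**A margin is necessary.** Take no drift, $\mathcal G_+=\{1\}$, and the constant conditional distribution $(\frac12+\epsilon,\frac12-\epsilon)$. Let $\mathcal H$ contain only the classifier with these two entries reversed. The excess risk is $2\epsilon$, while the bracket in Eq. (5) tends to $T_{KL}(h^*)=O(\epsilon^2)$ as $N,n\to\infty$. So Eq. (5) can hold only if $\eta_{\min}$ tends to zero with the gap.

**The gradient does not suffice on arbitrary domains.** Let $\mathcal X=[0,1]\cup[2,3]$, with training inputs uniform on the first interval and test inputs uniform on the second. Let every conditional distribution be $(\frac34,\frac14)$, and let $\mathcal G_+=\{1\}$. Let the only classifier output $(\frac34,\frac14)$ on the first interval and $(\frac14,\frac34)$ on the second. The gradient of the squared distance vanishes everywhere. With $Z=0$, the right side of Eq. (5) would tend to $0$, although the excess risk is $\frac12$.
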